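\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tv}{\widetilde{v}}

\title{Lower bounds for variance reduced dual averaging methods:\\ the length of the gradient step limits acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SVRDA and SADA methods of Murata and Suzuki couple dual averaging with a short gradient step. On an average of $n$ convex $L$-smooth functions, their error after $T$ sampled gradients is $O(1/T)$. We ask how much can be gained by changing their weights, steps, mini-batches and restarts. We allow all predetermined schedules that satisfy the usual step conditions for exact gradients and mild conditions on the weights. Let $B/L$ be the largest sum of gradient step sizes within a stage. Using least squares problems in three variables, we show that the worst-case error improves by a factor of at most $O(\log T+B/n)$ for SVRDA and $O(\log T+\min\{B,\sqrt{TB}/n\})$ for SADA. Without a regularizer, the last iterate of SADA attains the latter factor whenever its second term dominates. If the gradient step is tied to the weights as in the original methods, SADA needs $\Omega(\min\{1/(\varepsilon\log\frac1\varepsilon),\,n^{2/3}/\sqrt\varepsilon\})$ gradients to reach accuracy $\varepsilon$, for all mini-batch sizes.
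\end{abstract}

\section{Introduction}
Our subject is the minimization problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \{P(x)=F(x)+R(x)\},\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with convex $L$-smooth losses $f_i$ and a convex regularizer $R$. We write $D$ for the distance from the initial point to a minimizer.

Variance reduction methods solve (\ref{problem}) by correcting a sampled gradient with gradients computed earlier. SVRG \cite{svrg} takes the correction from one reference point, and SAGA \cite{saga} takes it from a table that is updated at every iteration.

Murata and Suzuki \cite{ms16} combined these two estimators with dual averaging and obtained the methods SVRDA and SADA. For $R=0$, both repeat the iteration
\begin{equation}\label{iteration}
u_t=(1-\tau_t)x_{t-1}+\tau_tv_{t-1},\qquad v_t=v_{t-1}-a_tg_t,\qquad x_t=u_t-\beta_tg_t,
\end{equation}
where $g_t$ estimates $\nabla F(u_t)$, and restart it from time to time. The update of $v_t$ is the dual averaging step. The update of $x_t$ is an extra gradient step, which they introduced so that the output is a proximal point and not an average. Their coefficients are $a_t=1/\eta$, $\tau_t=1/t$ and $\beta_t=1/(\eta t)$ with $\eta$ of order $L$. The resulting error after $T$ sampled gradients is $O(LD^2/T)$.

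With exact gradients, growing weights turn (\ref{iteration}) into an accelerated method \cite{nes05,coupling}. One may therefore hope that other coefficients give the optimal finite-sum error $O(nLD^2/T^2)$. Driggs, Ehrhardt and Sch\"onlieb \cite{driggs} obtained part of this gain for the SAGA estimator, with $n^{4/3}$ in place of $n$. Oracle lower bounds \cite{ws,as} cannot tell whether such losses come from the iteration or from its analysis, because other algorithms attain the optimal rate.

In this paper, we show that the obstruction lies in the iteration and is measured by the extra gradient step. We call $B=L\sum_t\beta_t$, maximized over the stages between restarts, the \emph{step budget}. The original methods have $B=O(\log T)$. Our results concern \emph{admissible} schedules (Section \ref{sec:assump}). These are fixed in advance and satisfy the conditions under which (\ref{iteration}) is analyzed with exact gradients. They need not be monotone or slowly varying.
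\begin{itemize}
\item \textbf{Lower bounds.} No admissible schedule improves the worst-case error $LD^2/T$ by more than a factor $O(\log T+B/n)$ for SVRDA, or $O(\log T+\Lambda)$ for SADA, where $\Lambda=\min\{B,\sqrt{TB}/n\}$. The hard problems are least squares problems in $\R^3$.
\item \textbf{Limits of the original coupling.} Suppose that $\beta_t=\tau_ta_t$, as in \cite{ms16,driggs}. Then the term $LD^2/\varepsilon$ in the complexity of \cite{ms16} is optimal up to a logarithm for $LD^2/\varepsilon\le n^2$ (SVRDA) and for $LD^2/\varepsilon\le n^{4/3}$ (SADA). The exponent $4/3$ in \cite{driggs} cannot be lowered by any such schedule.
\item \textbf{Sharpness.} For $R=0$ and $\Lambda\ge1$, an explicit schedule makes the last iterate of SADA gain a factor of order $\Lambda$ on all smooth convex problems. Thus the bound for SADA has the exact order when $\Lambda\ge\log T$, and SADA can be polynomially faster than SVRDA with the same budget.
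\end{itemize}

\section{Assumptions and notation}\label{sec:assump}
We impose one assumption on the problem and two on the coefficients.

\begin{assump}\label{a:problem}
The functions $f_i$ are convex with $L$-Lipschitz gradients, $R=0$, and $F$ has a minimizer $x_*$.
\end{assump}
Lower bounds proved under Assumption \ref{a:problem} also hold for the larger class (\ref{problem}). We put $\Delta(x)=F(x)-F(x_*)$. All norms on $\R^d$ are Euclidean. By \cite[Theorem 2.1.5]{nes04}, applied to each $f_i$,
\begin{equation}\label{coco}
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2Ln}\sum_{i=1}^n\|\nabla f_i(y)-\nabla f_i(x)\|^2 .
\end{equation}

A \emph{schedule} is a deterministic list of $S$ stages. Each stage has its own length $m\ge1$, batch size $b\in\{1,\dots,n\}$, restart coefficient $\alpha\in[0,1]$, weights $a_1,\dots,a_m>0$, gradient steps $\beta_1,\dots,\beta_m$, and accumulated weights $A_0,\dots,A_m\ge0$. We set $\tau_t=a_t/A_t$. A schedule may depend on $n$, $L$ and the target accuracy, but not on the functions $f_i$ themselves.

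\begin{assump}\label{a:weights}
In every stage, $A_0\le A_m/2$ and
\[
a_t/2\le A_t-A_{t-1}\le a_t\le A_t\qquad(1\le t\le m).
\]
\end{assump}
This holds for arbitrary weights when $A_t=a_1+\dots+a_t$. The extra freedom accommodates shifted iteration counters.

\begin{assump}\label{a:steps}
In every stage, $a_t^2/A_t\le\beta_t\le1/L$ for $1\le t\le m$.
\end{assump}
A schedule is \emph{admissible} if it satisfies Assumptions \ref{a:weights} and \ref{a:steps}. With exact gradients, $A_t\Delta(x_t)+\frac12\|v_t-x_*\|^2$ is nonincreasing in every admissible stage (Lemma \ref{l:basic}). We say that the gradient steps are \emph{minimal} if $\beta_t=a_t^2/A_t$ throughout.

For stage $s$, we define the final weight, the number of samples and the budget by
\[
A^{(s)}=A_m,\qquad M_s=mb,\qquad B_s=L\sum_{t=1}^m\beta_t .
\]
For the whole schedule, we define
\[
T=\sum_sM_s,\qquad B=\max_sB_s,\qquad \ell=\log(3T),\qquad \Lambda=\min\Bigl\{B,\frac{\sqrt{TB}}n\Bigr\}.
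\]
Note that $B_s\le M_s$. The number $T$ leaves out the full gradient computed at the start of each stage, which only strengthens our lower bounds. The letter $c$ denotes positive absolute constants that may change from line to line.

For example, the schedules of \cite{ms16} have $b=1$, $a_t=1/\eta$ and $A_t=t/\eta$, with $\eta=4L$ or $5L$. They are admissible, their steps are minimal, and $B\le\ell$. The schedule of \cite[Theorem 5]{driggs} has one stage of the form $a_t=\beta(t+t_0)/2$, $A_t=\beta(t+t_0)^2/4$ and $\beta_t=\beta\le1/L$. Its steps are minimal, and it is admissible once $m\ge t_0$.

\section{Related work and our contribution}
We now compare our bounds with the closest earlier results.

Iteration (\ref{iteration}) goes back to Nesterov \cite{nes05} and was interpreted as linear coupling in \cite{coupling}. Chen, Lin and Pe\~na \cite{orda} used its gradient step to obtain sparse outputs in stochastic optimization. Nitanda \cite{nitanda} applied Nesterov's momentum within the stages of SVRG and obtained acceleration with large mini-batches. In \cite[Theorem 5 and Proposition 2]{driggs}, the coefficient of $D^2$ after $m$ iterations with the SAGA estimator is $O(L(1+n^2/b^3)/m^2)$. For $b$ of order $n^{2/3}$, this is $O(n^{4/3}L/T^2)$.

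Several methods reach the optimal dependence on $n$ by leaving the form (\ref{iteration}). Katyusha \cite{katyusha} pulls the query point toward the reference point $\tx$:
\[
u_t=\tau v_{t-1}+\tau'\tx+(1-\tau-\tau')x_{t-1}.
\]
VRADA \cite{vrada} does something similar for dual averaging, and SSNM \cite{ssnm} for the SAGA table. DASVRDA \cite{ms17}, the successor of SVRDA, extrapolates between stages. The oracle lower bound $\Omega(n+\sqrt{nLD^2/\varepsilon})$ is due to Woodworth and Srebro \cite{ws}; see also \cite{as}. Our bounds apply to fewer algorithms, but they can be larger by a power of $n$.

Related effects are known for stochastic gradients without variance reduction. Standard momentum can fail to accelerate least squares \cite{kidambi,liubelkin} and can diverge on finite sums \cite{assran}. A separately tuned gradient step restores some acceleration \cite{jain,liubelkin,varre}. Morwani et al.\ \cite{morwani} give lower bounds for such methods through their stability thresholds. The observation that the ratio of the two step sizes matters is due to this line of work. We treat variance reduced estimators, whose noise depends on the past trajectory, together with coefficients that may change at every iteration. In this setting there is no fixed transition matrix to analyze, and we follow the determinant of a covariance matrix instead.

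Our upper bound serves to show that the lower bound is sharp. At the largest budget, its rate is the one already attained by other methods \cite{ms17,vrada}. Its proof absorbs the variance into the last term of (\ref{coco}), as in \cite{ms16,katyusha,driggs}. It reaches the last iterate through a moving comparison point and linearly decaying steps, ideas that we take from Zamani and Glineur \cite{zg}. Table \ref{table} collects the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
Class of schedules & Upper bound & Lower bound (this paper)\\ \hline
SVRDA, minimal steps & $\min\{1/T,\ n^2/T^2\}$ \cite{ms16,nes05} & $\min\{1/(T\ell),\ n^2/T^2\}$\\ \hline
SADA, minimal steps & $\min\{1/T,\ n^{4/3}/T^2\}$ \cite{ms16,driggs} & $\min\{1/(T\ell),\ n^{4/3}/T^2\}$\\ \hline
SVRDA, budget $B$ & $1/T$ \cite{ms16} & $1/(T(\ell+B/n))$\\ \hline
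SADA, budget $B$ & $1/(T(1+\Lambda))$ (\cite{ms16}, this paper) & $1/(T(\ell+\Lambda))$\\ \hline
\end{tabular}
\caption{Order of the worst-case error, in units of $LD^2$, for the best admissible schedule with $O(T)$ samples under Assumption \ref{a:problem}. In the last two rows, $\ell\le B\le T$. The bound of \cite{driggs} has a further term proportional to the initial objective gap.}\label{table}
\end{table}

\section{Algorithm description}
This section specifies the methods and the problems on which we run them.

\subsection{SVRDA and SADA with a general schedule}
Algorithm \ref{alg} states both methods for $R=0$. They differ only in whether the points $\phi_i$ are updated within a stage. Our $u_t$ is called $u_{t-1}$ in \cite{ms16}. All components of our hard problems have the same smoothness constant, so the nonuniform sampling of \cite{ms16} is uniform on them.

\begin{algorithm}[ht]
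\caption{SVRDA and SADA with a general schedule}\label{alg}
\begin{algorithmic}
\REQUIRE $\tx_0\in\R^d$ and a schedule
\STATE $\tv_0=\tx_0$
\FOR{$s=1$ to $S$}
\STATE $x_0=\tx_{s-1}$,\quad $v_0=(1-\alpha)\tv_{s-1}+\alpha\tx_{s-1}$,\quad $\phi_i^0=x_0$ for all $i$
\FOR{$t=1$ to $m$}
\STATE $u_t=(1-\tau_t)x_{t-1}+\tau_tv_{t-1}$
\STATE draw a uniformly random subset $I_t\subseteq\{1,\dots,n\}$ of size $b$
\STATE $g_t=\frac1b\sum_{i\in I_t}\bigl(\nabla f_i(u_t)-\nabla f_i(\phi_i^{t-1})\bigr)+\frac1n\sum_{i=1}^n\nabla f_i(\phi_i^{t-1})$
\STATE $v_t=v_{t-1}-a_tg_t$,\quad $x_t=u_t-\beta_tg_t$
\STATE SVRDA: $\phi_i^t=\phi_i^{t-1}$ for all $i$
\STATE SADA: $\phi_i^t=u_t$ for $i\in I_t$, and $\phi_i^t=\phi_i^{t-1}$ otherwise
\ENDFOR
\STATE $\tx_s=x_m$,\quad $\tv_s=v_m$
\ENDFOR
\ENSURE $\tx_S$ or $\tv_S$
\end{algorithmic}
\end{algorithm}

\subsection{The hard problems}
Let $p\in(0,1/2]$ be a multiple of $2/n$, let $0<\mu\le p/2$, and put $\lambda=p-\mu$. The problem $\mathcal P(p,\mu)$ has components $f_i(x)=\frac L2\langle c_i,x\rangle^2$ on $\R^3$, with unit vectors
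\[
c_i=\Bigl(\sqrt{\lambda/p},\ (-1)^i\sqrt{\mu/p},\ 0\Bigr)\quad(i\le pn),\qquad c_i=(0,0,1)\quad(i>pn).
\]
Its initial point is $\tx_0=(0,1,0)$. The Hessian of $F$ is $L\,\mathrm{diag}(\lambda,\mu,1-p)$, so $x_*=0$ and $D=1$. The third coordinate of every iterate is zero. We call the first coordinate \emph{fast} and the second \emph{slow}.

The idea is as follows. Small weights make little progress in the slow coordinate. Large weights make the fast coordinate oscillate, so that the stored gradients become stale and the resulting noise enlarges the oscillation. A noiseless iteration multiplies areas in the $(x,v)$-plane of the fast coordinate by
\begin{equation}\label{area}
(1-\tau_t)(1-L\lambda\beta_t).
\end{equation}
The factors $1-\tau_t$ contribute only a constant over the part of the stage that we use. Hence only the gradient steps can offset exponential growth. If they are too short, the noise grows and passes into the slow coordinate, where later stages cannot remove it.

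\section{Convergence analysis}
We first give the lower bounds and then the matching schedule. Throughout, $\hat x$ denotes either of the outputs $\tx_S$ and $\tv_S$.

\subsection{Lower bounds for SVRDA and SADA}

\begin{thm}\label{t:lower}
There is an absolute constant $C_0$ with the following property. Let $n\ge4$, and run SVRDA or SADA with an admissible schedule.
\begin{enumerate}
\item[(a)] On some problem $\mathcal P(p,\mu)$,
\[
\E\Delta(\hat x)\ge\frac{LD^2}{80\,(T+L\sum_sA^{(s)})}.
\]
\item[(b)] Suppose that at least one stage satisfies
\begin{equation}\label{wild}
LA^{(s)}\ge
\begin{cases}
C_0M_s\,(\ell+B_s/n)&\text{for SVRDA},\\
C_0M_s\,(\ell+\sqrt{M_sB_s}/n)&\text{for SADA}.
\end{cases}
\end{equation}
Then $\E\Delta(\hat x)\ge LD^2$ on some problem $\mathcal P(p,\mu)$.
\end{enumerate}
\end{thm}

\begin{rem}
The initial gap is at most $LD^2/2$. Thus one stage satisfying (\ref{wild}) makes the expected final gap larger than the initial one, whatever the other stages are.
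\end{rem}

Appendix \ref{app:lower} contains the proof. Combining the two parts eliminates the weights.

\begin{cor}[for general gradient steps]\label{c:budget}
Let $n\ge4$. For every admissible schedule, there is a problem $\mathcal P(p,\mu)$ on which
\[
\E\Delta(\hat x)\ge\frac{c\,LD^2}{T(\ell+B/n)}\quad\text{for SVRDA},\qquad
\E\Delta(\hat x)\ge\frac{c\,LD^2}{T(\ell+\Lambda)}\quad\text{for SADA}.
\]
\end{cor}

When $T$ is much larger than $n\ell$, the optimal error $O(nLD^2/T^2)$ therefore requires $B=\Omega(T)$. In other words, the gradient steps must have length of order $1/L$ on average. Large mini-batches rule this out. If all batch sizes are at least $b$, then $B\le T/b$, and the error of either method is at least $cLD^2\min\{1/(T\ell),\,n\sqrt b/T^2\}$. By comparison, DASVRDA keeps the optimal dependence on $n$ for batch sizes up to order $\sqrt n$ \cite{ms17}.

\begin{proof}
If a stage satisfies (\ref{wild}), apply Theorem \ref{t:lower}(b). Otherwise, the reverse inequality holds in every stage. Lemma \ref{l:basic} also gives $LA^{(s)}\le4M_sB_s$. Since $M_s\le T$ and $B_s\le B$, summation shows that $L\sum_sA^{(s)}$ is $O(T(\ell+B/n))$ for SVRDA and $O(T(\ell+\Lambda))$ for SADA. Now apply Theorem \ref{t:lower}(a).
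\end{proof}

Next we specialize to the coupling used in \cite{ms16,driggs}.

\begin{cor}[for minimal gradient steps]\label{c:minimal}
Let $n\ge4$. For every admissible schedule with minimal steps, there is a problem $\mathcal P(p,\mu)$ on which
\[
\E\Delta(\hat x)\ge\frac{c\,LD^2}{T\ell+T^2/n^2}\quad\text{for SVRDA},\qquad
\E\Delta(\hat x)\ge\frac{c\,LD^2}{T\ell+T^2/n^{4/3}}\quad\text{for SADA}.
\]
\end{cor}

With $N=LD^2/\varepsilon\ge2$, the numbers of gradients needed to guarantee accuracy $\varepsilon$ are thus
\[
\Omega\Bigl(\min\Bigl\{\frac N{\log N},\ n\sqrt N\Bigr\}\Bigr)\qquad\text{and}\qquad
\Omega\Bigl(\min\Bigl\{\frac N{\log N},\ n^{2/3}\sqrt N\Bigr\}\Bigr),
\]
respectively. Up to the logarithm, the first term in each minimum is the term $N$ in the complexity of \cite{ms16}. The second is the cost of the accelerated full gradient method for SVRDA, and the distance term of \cite{driggs} for SADA.

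\begin{proof}
As before, we may assume that no stage satisfies (\ref{wild}). Fix a stage and put $W=LA^{(s)}$. Since $La_t^2/A_t\le1$,
\[
B_s=\sum_t\frac{La_t^2}{A_t}\le\sum_t\frac{\sqrt L\,a_t}{\sqrt{A_t}}\le2\sqrt L\sum_t\frac{A_t-A_{t-1}}{\sqrt{A_t}}\le4\sqrt W .
\]
For SVRDA, we get $W\le C_0M_s\ell+4C_0M_s\sqrt W/n$, so $W=O(M_s\ell+M_s^2/n^2)$. For SADA, we get $W\le C_0M_s\ell+2C_0M_s^{3/2}W^{1/4}/n$, so $W=O(M_s\ell+M_s^2/n^{4/3})$. Sum over the stages and apply Theorem \ref{t:lower}(a).
\end{proof}

\subsection{A matching schedule for SADA}
We use linearly growing weights and gradient steps that are $k$ times the minimal ones, except near the end of the stage. For $h>0$ and a real number $k\in[1,n]$, let
\begin{equation}\label{schedule}
\begin{gathered}
a_t=h(t+10n),\qquad A_t=\tfrac h2(t+10n)(t+10n+1),\\
k_t=\min\{k,\,m+2-t\},\qquad \beta_t=k_ta_t^2/A_t .
\end{gathered}
\end{equation}

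\begin{thm}\label{t:upper}
Suppose that Assumption \ref{a:problem} holds. Let $1\le k\le n$, $0<h\le k/(1200Ln^2)$ and $m\ge5n$. Then the stage (\ref{schedule}) with $b=1$ and $\alpha=1$ is admissible, and SADA satisfies
\[
\E\Delta(x_m)\le\frac{800\,n^2}{m^2}\,\Delta(x_0)+\frac2{hm^2}\,\|x_0-x_*\|^2 .
\]
\end{thm}

Appendix \ref{app:upper} contains the proof. A few stages of the original SADA make the first term small enough.

\begin{cor}[for a prescribed budget]\label{c:upper}
Let an integer $T$ and a number $B\le T$ be given such that $\Lambda=\min\{B,\sqrt{TB}/n\}\ge1$. There is an admissible schedule with at most $7T$ samples, at most $2+\log_2n$ stages and budget at most $B$, for which SADA satisfies
\[
\E\Delta(\tx_S)\le\frac{300\,LD^2}{T\Lambda}
\]
on every problem obeying Assumption \ref{a:problem}.
\end{cor}

By Corollary \ref{c:budget}, this is optimal up to a constant when $\Lambda\ge\ell$. The two estimators, whose guarantees in \cite{ms16} agree for equal smoothness constants, can now be separated. For $T=n^2$ and $B=n$, SADA improves on $LD^2/T$ by a factor of order $\sqrt n$, whereas SVRDA gains at most $O(\log n)$.

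\begin{proof}
Put $k=\max\{1,n\sqrt{B/T}\}$ and $h=\Lambda/(1200LT)$. Then
\[
k\Lambda=B,\qquad k\le n\le T,\qquad k\le B,\qquad \Lambda/T\le k/n^2 .
\]
First run $S_0=\lceil\log_2k\rceil$ stages of the original SADA, with $\eta=5L$, $\alpha=0$ and lengths $1,2,4,\dots$. We use \cite[Theorem 5.4]{ms16}, whose proof treats one stage of arbitrary length $t$. It gives
\[
2t\,\E\Delta(x_t)+5L\,\E\|v_t-x_*\|^2\le t\,\E\Delta(x_0)+5L\,\E\|v_0-x_*\|^2 .
\]
Hence $2^s\E\Delta(\tx_s)+5L\E\|\tv_s-x_*\|^2$ is nonincreasing in $s$ and is at most $5.5LD^2$. The same inequality gives $\E\|v_t-x_*\|^2\le1.1D^2$ at every iteration. In these stages $tx_t=(t-1)x_{t-1}+v_t$, so $x_t$ is the mean of $v_1,\dots,v_t$. Therefore
\[
\E\Delta(\tx_{S_0})\le5.5LD^2/k,\qquad \E\|\tx_{S_0}-x_*\|^2\le1.1D^2 .
\]
These stages use fewer than $2k\le2T$ samples, and each has budget at most $k/5\le B$.

Now run the stage of Theorem \ref{t:upper} with $m=5T$. Its budget is at most $2Lhkm=B/120$. Since $n^2/k\le T/\Lambda$, its expected error is at most
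\[
\frac{(800\cdot5.5+2400\cdot1.1)\,LD^2}{25\,T\Lambda}\le\frac{300\,LD^2}{T\Lambda}.\qedhere
\]
\end{proof}

\section{Conclusion and future work}
We have bounded what any admissible schedule can gain over the $O(1/T)$ rate of SVRDA and SADA. The bounds depend on the schedule only through the number of samples and the step budget. For SADA on smooth convex problems and $B\ge\ell$, the best gain lies between constant multiples of $1+\Lambda$ and $\ell+\Lambda$.

Several questions remain. We do not know whether the logarithmic term can be attained, or whether SVRDA can gain the factor $B/n$ when $B$ is much larger than $n\ell$. Our matching schedule is analyzed only for $R=0$, and an extension that keeps both proximal steps of \cite{ms16} would be useful for sparse problems. Finally, our lower bounds do not cover schedules that adapt to the observed gradients or to a given strong convexity constant.

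\appendix
\section{Proof of Theorem \ref{t:lower}}\label{app:lower}
Dividing the $f_i$ by $L$ and multiplying $a_t$, $A_t$ and $\beta_t$ by $L$ leaves the iterates unchanged, so we take $L=1$. In this appendix, $A$, $M$ and $B$ denote $A^{(s)}$, $M_s$ and $B_s$ for the stage under discussion. We begin with three elementary lemmas.

\begin{lem}\label{l:basic}
In every admissible stage, $\sum_ta_t\le2A$ and $A\le4mB\le4m^2$. If $g_t=\nabla F(u_t)$ for all $t$, then $A_t\Delta(x_t)+\frac12\|v_t-x_*\|^2$ is nonincreasing.
\end{lem}
\begin{proof}
Assumption \ref{a:weights} gives $A/2\le\sum_ta_t\le2A$. Assumption \ref{a:steps} gives $B\le m$ and $\sum_ta_t\le\sum_t\sqrt{A\beta_t}\le\sqrt{AmB}$. This proves the first assertion. With exact gradients, smoothness and convexity give
\[
\Delta(x_t)\le\Delta(u_t)-\tfrac{\beta_t}2\|g_t\|^2\le(1-\tau_t)\Delta(x_{t-1})+\tau_t\langle g_t,v_{t-1}-x_*\rangle-\tfrac{\beta_t}2\|g_t\|^2 .
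\]
Multiply by $A_t$, and use $A_t(1-\tau_t)\le A_{t-1}$, $A_t\beta_t\ge a_t^2$ and
\[
a_t\langle g_t,v_{t-1}-x_*\rangle-\tfrac{a_t^2}2\|g_t\|^2=\tfrac12\|v_{t-1}-x_*\|^2-\tfrac12\|v_t-x_*\|^2 .\qedhere
\]
\end{proof}

From now on, we run the algorithm on $\mathcal P(p,\mu)$ with
\[
\mu=\frac1{20\,(T+\sum_sA^{(s)})}\ge\frac1{100\,T^2}.
\]
We choose $p$ later. Write $\lambda_1=\lambda$, $\lambda_2=\mu$ and $\xi_t=g_t-\nabla F(u_t)$. Coordinate $k\in\{1,2\}$ of the iterates obeys the scalar recursion
\begin{equation}\label{scalar}
\begin{gathered}
u_t=(1-\tau_t)x_{t-1}+\tau_tv_{t-1},\\
x_t=u_t-\beta_t(\lambda_ku_t+\xi_{t,k}),\qquad v_t=v_{t-1}-a_t(\lambda_ku_t+\xi_{t,k}),
\end{gathered}
\end{equation}
together with the linear restart rule. We call a solution with $\xi=0$ a \emph{free solution} of curvature $\lambda_k$.

The $\xi_t$ are martingale differences over the entire run, so they are centered and uncorrelated. By linearity, coordinate $k$ equals its mean, which is a free solution, plus a linear combination of the earlier $\xi_{r,k}$. The coefficient of $-\xi_{r,k}$ is the free solution that starts from $(x_r,v_r)=(\beta_r,a_r)$. We refer to this representation as \emph{superposition}.

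\begin{lem}\label{l:slow}
Start two free solutions, of curvatures $\mu$ and $0$, at the same iteration and from the same pair $(x,v)$, where $|x|,|v|\le\omega$. Then their values of $x$, $u$ and $v$ differ by at most $\omega/8$ for the rest of the run. In particular, the mean of the slow coordinate of every iterate lies in $[7/8,9/8]$.
\end{lem}
\begin{proof}
The solution of curvature $0$ only forms convex combinations, so it stays in $[-\omega,\omega]$. Let $e$ be the larger of the differences in $x$ and $v$. A restart does not increase $e$, and an iteration increases it by at most $\mu(a_t+\beta_t)(\omega+e)$. The sum of $\mu(a_t+\beta_t)$ over the run is at most $1/10$. Hence $e\le\omega(\exp(1/10)-1)\le\omega/8$. For the last assertion, start from $(1,1)$.
\end{proof}

Within a stage, let $\E_t$ denote expectation conditional on everything before $I_t$ is drawn. Put $q=1$ for SVRDA and $q=1-b/n$ for SADA. Define
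\[
\zeta_t=\E\,\frac1{pn}\sum_{i\le pn}\langle c_i,u_t-\phi_i^{t-1}\rangle^2 .
\]
The next lemma shows that $\zeta_t$ produces noise in both coordinates, and that motion in either coordinate forces $\zeta_t$ to be large.

\begin{lem}\label{l:noise}
Suppose that $b\le n/2$. For $k\in\{1,2\}$, we have
\begin{equation}\label{noise1}
\E\xi_{t,k}^2\ge\frac{\lambda_k\zeta_t}{4b}.
\end{equation}
Moreover, for iterations $t<t'$ of the stage,
\begin{equation}\label{noise2}
\max\{\zeta_t,\zeta_{t'}\}\ge\frac{\lambda_k}{4p}\,\E\Bigl[\Bigl(\E_t\sum_{j=t}^{t'-1}q^{t'-1-j}(u_{j+1,k}-u_{j,k})\Bigr)^2\Bigr].
\end{equation}
\end{lem}
\begin{proof}
Let $Y_i=c_i\langle c_i,u_t-\phi_i^{t-1}\rangle$ and $z_t=\frac1n\sum_iY_i$, so that $\xi_t=\frac1b\sum_{i\in I_t}Y_i-z_t$. We have $\E\frac1n\sum_iY_{i,k}^2=\lambda_k\zeta_t$. At most $pn$ of the numbers $Y_{i,k}$ are nonzero, so the Cauchy--Schwarz inequality gives
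\begin{equation}\label{zbound}
\E z_{t,k}^2\le p\lambda_k\zeta_t .
\end{equation}
The variance formula for sampling without replacement now gives
\[
\E\xi_{t,k}^2=\frac{n-b}{b(n-1)}\bigl(\lambda_k\zeta_t-\E z_{t,k}^2\bigr)\ge\frac{\lambda_k\zeta_t}{4b}.
\]

Next, $z_t=\nabla F(u_t)-\frac1n\sum_i\nabla f_i(\phi_i^{t-1})$. In iteration $t$, the mean of the stored gradients increases by $(1-q)(z_t+\xi_t)$. Thus
\[
z_{t+1,k}=qz_{t,k}+\lambda_k(u_{t+1,k}-u_{t,k})-(1-q)\xi_{t,k}.
\]
Iterating and taking conditional expectations, we obtain
\[
\E_t\bigl[z_{t',k}-q^{t'-t}z_{t,k}\bigr]=\lambda_k\,\E_t\sum_{j=t}^{t'-1}q^{t'-1-j}(u_{j+1,k}-u_{j,k}).
\]
By Jensen's inequality and (\ref{zbound}), the second moment of the left side is at most $4p\lambda_k\max\{\zeta_t,\zeta_{t'}\}$. This proves (\ref{noise2}).
\end{proof}

We now prepare part (b). Set $C_0=Q^6$, where $Q$ is a sufficiently large absolute constant. The constants $c$, and those implicit in $O(\cdot)$, do not depend on $Q$. Fix a stage satisfying (\ref{wild}) and put $\varrho=A/M$. Since $B\le M$, for both methods we have
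\begin{equation}\label{rho}
\varrho\ge Q^6(\ell+B/n).
\end{equation}
Let $p$ be the smallest multiple of $2/n$ such that
\[
pA\ge\ell^2\quad\text{(SVRDA)},\qquad pA\ge\max\{\ell,M/n\}^2\quad\text{(SADA)}.
\]
Put $J=\lceil Q\sqrt{pA}\,\rceil$ and $H=\min\{J,\varrho/Q^2\}$.

\begin{lem}\label{l:param}
We have $2\mu\le p\le1/2$, $b\le n/2$ and $B\le m\le A/Q^6$. In addition,
\[
\frac1{4Q^2}\le\frac{pA}{J^2}\le\frac1{Q^2},\qquad
J\le\frac{7\sqrt A}{Q^2},\qquad
BJ\le\frac{4A}{Q^2},\qquad
pB\le\frac{4H}{Q^4},\qquad H\ge Q\ell .
\]
For SADA, we also have $J\ge QM/n$.
\end{lem}
\begin{proof}
By (\ref{rho}), $B\le m\le M\le A/Q^6$, $2B/n\le2\varrho/Q^6$ and $\ell^2B/A\le\ell^2/\varrho\le\varrho/Q^{12}$. For SADA, (\ref{wild}) also gives $(M/n)^2B/A=MB/(n^2\varrho)\le\varrho/Q^{12}$. The choice of $p$ therefore implies
\begin{equation}\label{pB}
pB\le3\varrho/Q^6 .
\end{equation}
Lemma \ref{l:basic} gives $\varrho\le4B/b$. With (\ref{pB}) this yields $p\le12/Q^6$, and with (\ref{rho}) it yields $b\le4n/Q^6$. Also $p\ge1/A\ge2\mu$.

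Since $pA\ge1$, we have $Q\sqrt{pA}\le J\le2Q\sqrt{pA}$. This proves the bounds on $pA/J^2$ and on $J$. By (\ref{pB}), $pB^2\le3A/Q^6$, so $BJ\le2Q\sqrt{pB^2A}\le4A/Q^2$. Then $pB=(pA/J^2)(BJ/A)J\le4J/Q^4$, which together with (\ref{pB}) gives $pB\le4H/Q^4$. Finally, $J\ge Q\ell$ and $\varrho/Q^2\ge Q\ell$.
\end{proof}

Put $w=A/(4J)$ and divide $(A/2,3A/4]$ into $J$ consecutive intervals of length $w$. The \emph{block} $K_i$ consists of the iterations $t$ for which $A_t$ lies in the $i$th interval. Its \emph{first third} and \emph{last third} are defined by the corresponding thirds of that interval. Let $\mathcal I=K_1\cup\dots\cup K_J$. By the weight of a set of iterations, we mean the sum of its $a_t$.

Every weight satisfies $a_t\le\sqrt A=O(w/Q^2)$. The increments $A_t-A_{t-1}$ over a block, or over a third, add up to the length of its interval with an error of at most $\max_ta_t$. Hence each third has weight at least $w/4$, and each block has weight at most $3w$. In particular,
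\begin{equation}\label{tausum}
\sum_{t\in K_i}\tau_t\le\frac3{2J},\qquad \prod_{t\in\mathcal I}(1-\tau_t)\ge e^{-3}.
\end{equation}

Call $t\in\mathcal I$ \emph{good} if $a_t\ge1$ and $\beta_t\le a_t/(QJ)$. The other iterations in $\mathcal I$ have total weight at most $m+QJB\le5A/Q$. Call a block $K$ \emph{regular} if
\[
|K|\le8m/J,\qquad \sum_{t\in K}\beta_t\le8B/J,
\]
and its iterations that are not good have weight at most $w/8$. The three conditions exclude at most $J/8$, $J/8$ and $O(J/Q)$ blocks. So at least $J/2$ blocks are regular. In a regular block, the good iterations of the first third have weight at least $w/8$, and so do those of the last third.

A \emph{crossing pair} $(t,t')$ consists of good iterations in the first and last thirds of the same regular block. For such a pair,
\begin{equation}\label{cross}
\sum_{j=t+1}^{t'}\tau_j\ge\frac{A_{t'}-A_t}A\ge\frac1{12J},\qquad q^{t'-t}\ge\frac12 .
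\end{equation}
The second inequality is trivial for SVRDA. For SADA, it follows from $q^{|K|}\ge1-8M/(nJ)\ge1-8/Q$. We will twice use the following observation.
\begin{itemize}
\item[$(*)$] Suppose that, in a regular block, at least one member of every crossing pair has a given property. Then all good iterations of the first third have it, or all good iterations of the last third have it.
\end{itemize}

Consider the free solutions of curvature $\lambda$ on $\mathcal I$. The one-step map of $(x,v)$ has determinant (\ref{area}), which lies in $(0,1]$. These solutions therefore form a two-dimensional space. We identify it with $\R^2$ through the value of $(x,v)$ at the first iteration of $\mathcal I$. For $r\in\mathcal I$, let $y_r\in\R^2$ be the solution with $(x_r,v_r)=(\beta_r,a_r)$, extended in both time directions. Write $d_j=v_j-x_j$, and note that $u_j=x_j/(1-\lambda\beta_j)$. For a crossing pair, define $\psi_{t,t'}\in\R^2$ by
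\begin{equation}\label{psi}
\langle\psi_{t,t'},y\rangle=\sum_{j=t}^{t'-1}q^{t'-1-j}(u_{j+1}-u_j)=\sum_{j=t}^{t'-1}q^{t'-1-j}(\tau_{j+1}d_j-\lambda\beta_ju_j),
\end{equation}
where the sums are evaluated along $y$.

\begin{lem}\label{l:local}
Let $K$ be a regular block.
\begin{enumerate}
\item[(i)] For every crossing pair $(t,t')$ in $K$ and every good $r\in K$, we have $\langle\psi_{t,t'},y_r\rangle\ge a_r/(50J)$.
\item[(ii)] Let $r$ and $r'$ be the earliest and latest good iterations of the first third of $K$, or of its last third. Then $|\det(y_r,y_{r'})|\ge1/(50J)$.
\end{enumerate}
\end{lem}
\begin{proof}
In the variables $(X_j,d_j)=(Jx_j,d_j)$, the free recursion reads
\begin{align*}
X_j&=(1-\lambda\beta_j)(X_{j-1}+J\tau_jd_{j-1}),\\
d_j&=(1-\tau_j)d_{j-1}-\frac{\lambda(a_j-\beta_j)}J\,(X_{j-1}+J\tau_jd_{j-1}).
\end{align*}
Its matrix is $\bigl(\begin{smallmatrix}1&J\tau_j\\0&1\end{smallmatrix}\bigr)+E_j$. By (\ref{tausum}), regularity and Lemma \ref{l:param},
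\[
\sum_{j\in K}J\tau_j\le\frac32,\qquad \sum_{j\in K}\|E_j\|=O\Bigl(\frac1J+\frac{pB}J+\frac{pA}{J^2}\Bigr)=O(1/Q).
\]
Expanding a product of these matrices over consecutive iterations of $K$, we see that it equals $\bigl(\begin{smallmatrix}1&J\sum\tau_j\\0&1\end{smallmatrix}\bigr)+O(1/Q)$. Its inverse has the same form, with the sign of the sum reversed.

For good $r$, the solution $y_r/a_r$ has $(X_r,d_r)=(0,1)+O(1/Q)$. Hence it satisfies $d_j=1+O(1/Q)$ and $u_j=O(1/J)$ for all $j\in K$. By (\ref{cross}) and (\ref{psi}),
\[
\frac{\langle\psi_{t,t'},y_r\rangle}{a_r}\ge\frac12\cdot\frac12\cdot\frac1{12J}-O\Bigl(\frac{pB}{J^2}\Bigr)\ge\frac1{50J}.
\]

In (ii), the iterations $r<j\le r'$ have weight at least $w/8-a_r\ge w/10$. Thus $\omega=J\sum_{r<j\le r'}\tau_j\ge1/40$. At iteration $r'$, the solutions $y_r/a_r$ and $y_{r'}/a_{r'}$ have $(X,d)$ equal to $(\omega,1)+O(1/Q)$ and $(0,1)+O(1/Q)$. Their determinant in the variables $(x,v)$ is therefore at least $1/(50J)$. Going back to the first iteration of $\mathcal I$ can only increase it, and $a_r,a_{r'}\ge1$.
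\end{proof}

Define the positive semidefinite matrices
\[
\Sigma_i=\sum_{\substack{r\in K_1\cup\dots\cup K_i\\ r\text{ good}}}\zeta_r\,y_ry_r^\top\qquad(0\le i\le J).
\]
Their determinants are nondecreasing in $i$. We first show that the motion of the slow coordinate makes them positive definite.

\begin{lem}\label{l:seed}
There is an index $i_0$ such that $\det\Sigma_{i_0}\ge cT^{-14}$ and at least $J/5$ regular blocks come after $K_{i_0}$.
\end{lem}
\begin{proof}
Let $\bar u_j$ and $\bar d_j$ be the means of the slow coordinates of $u_j$ and $v_j-x_j$. Then $\bar u_j\in[7/8,9/8]$ and
\begin{equation}\label{dbar}
\bar d_j=(1-\tau_j)\bar d_{j-1}-\mu(a_j-\beta_j)\bar u_j .
\end{equation}
Let $j_1$ and $j_2$ be the first iterations of the first and the $\lceil J/4\rceil$th regular blocks. The iterations $j_1<j\le j_2$ have weight at least $(J/4-2)w\ge A/20$. Iterating (\ref{dbar}) and using (\ref{tausum}), we get
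\[
|\bar d_{j_1}|+|\bar d_{j_2}|\ge\mu\Bigl(\frac78\,e^{-3}\frac A{20}-\frac98B\Bigr)\ge c\mu A .
\]
Choose $j_0\in\{j_1,j_2\}$ with the larger value of $|\bar d_{j_0}|$, and let $K_{i_0}$ be its block. At least $J/2-\lceil J/4\rceil\ge J/5$ regular blocks come after it.

For $j\in K_{i_0}$, (\ref{dbar}) gives $\bar d_j=(1+O(1/J))\bar d_{j_0}+O(\mu A/J)$. Since $J\ge Q$, the numbers $\bar d_j$ have a common sign and absolute value at least $c\mu A$ on this block. For each of its crossing pairs, (\ref{cross}) then gives
\[
\Bigl|\sum_{j=t}^{t'-1}q^{t'-1-j}(\tau_{j+1}\bar d_j-\mu\beta_j\bar u_j)\Bigr|\ge\frac{c\mu A}J-O\Bigl(\frac{\mu B}J\Bigr)\ge c\mu .
\]
The sum on the left is the mean of the sum in (\ref{noise2}) for $k=2$. Hence $\max\{\zeta_t,\zeta_{t'}\}\ge c\mu^3\ge cT^{-6}$. By $(*)$, we have $\zeta_r\ge cT^{-6}$ for all good $r$ in the first third or in the last third. Take $r,r'$ from that third as in Lemma \ref{l:local}(ii). Since $J\le\sqrt A\le2T$,
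\[
\det\Sigma_{i_0}\ge\zeta_r\zeta_{r'}\det(y_r,y_{r'})^2\ge cT^{-14}.\qedhere
\]
\end{proof}

The main lemma states that each later regular block multiplies the determinant.

\begin{lem}\label{l:growth}
If $i>i_0$ and $K_i$ is regular, then
\[
\det\Sigma_i\ge\Bigl(1+\frac{c\varrho}{Q^2J}\Bigr)\det\Sigma_{i-1}.
\]
\end{lem}
\begin{proof}
Write $\Sigma=\Sigma_{i-1}$, which is positive definite. Let $(t,t')$ be a crossing pair in $K_i$, and put $\psi=\psi_{t,t'}$. Take $k=1$ in (\ref{noise2}). By superposition, the conditional expectation there is an affine function of the noises before iteration $t$. For $r\in\mathcal I$ with $r<t$, the coefficient of $\xi_{r,1}$ is $-\langle\psi,y_r\rangle$. We keep only the good $r$ in earlier blocks and use (\ref{noise1}) and $\lambda\ge p/2$. This gives
\[
\max\{\zeta_t,\zeta_{t'}\}\ge\frac\lambda{4p}\cdot\frac\lambda{4b}\,\psi^\top\Sigma\psi\ge\frac p{64b}\,\psi^\top\Sigma\psi .
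\]
The Cauchy--Schwarz inequality gives $(\psi^\top\Sigma\psi)(y_r^\top\Sigma^{-1}y_r)\ge\langle\psi,y_r\rangle^2$. By Lemma \ref{l:local}(i), at least one $r\in\{t,t'\}$ therefore satisfies
\begin{equation}\label{gain}
\zeta_r\,y_r^\top\Sigma^{-1}y_r\ge\frac p{64b}\Bigl(\frac{a_r}{50J}\Bigr)^2 .
\end{equation}
This property depends only on $r$. By $(*)$, it holds on a set $G\subseteq K_i$ of good iterations with weight at least $w/8$. Since $|G|\le8m/J$,
\[
\sum_{r\in G}a_r^2\ge\frac{(w/8)^2}{8m/J}\ge\frac{cA^2}{mJ}.
\]
For positive semidefinite $N$, we have $\det(\Sigma+N)\ge(1+\operatorname{tr}(\Sigma^{-1}N))\det\Sigma$. Summing (\ref{gain}) over $G$ thus gives
\[
\frac{\det\Sigma_i}{\det\Sigma}\ge1+\frac{c\,pA^2}{MJ^3}\ge1+\frac{c\varrho}{Q^2J},
\]
where the last step uses $pA/J^2\ge1/(4Q^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For (a), take $p=2\lfloor n/4\rfloor/n$. Then $2/7\le p\le1/2$ and $\mu\le1/20\le p/2$. Lemma \ref{l:slow} and Jensen's inequality give $\E\Delta(\hat x)\ge\frac\mu2(7/8)^2\ge\mu/4$, as required.

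For (b), take the value of $p$ chosen before Lemma \ref{l:param}. Lemmas \ref{l:seed} and \ref{l:growth} give
\begin{equation}\label{detlow}
\det\Sigma_J\ge cT^{-14}\Bigl(1+\frac{c\varrho}{Q^2J}\Bigr)^{J/5}\ge cT^{-14}e^{cH}.
\end{equation}
Let $\zeta_*$ be the largest $\zeta_r$ over good $r$. We bound $\det\Sigma_J$ from above in terms of $\zeta_*$. Let $r<r'$ be in $\mathcal I$. By Lemma \ref{l:basic}, applied to the function $\lambda x^2/2$, the solution $y_r$ satisfies
\[
\lambda A_{r'}x_{r'}^2+v_{r'}^2\le\lambda A_r\beta_r^2+a_r^2\le2A .
\]
Here $\lambda A_{r'}\ge pA/4\ge1/4$. So at iteration $r'$, both $y_r$ and $y_{r'}$ have entries $O(\sqrt A)=O(T)$. By (\ref{area}) and (\ref{tausum}), going back to the first iteration of $\mathcal I$ multiplies their determinant by at most $e^{3+2pB}$. The Cauchy--Binet formula now gives
\[
\det\Sigma_J=\sum_{\substack{r<r'\\ r,r'\text{ good}}}\zeta_r\zeta_{r'}\det(y_r,y_{r'})^2=O\bigl(T^6e^{4pB}\zeta_*^2\bigr).
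\]
Compare this with (\ref{detlow}) and recall that $pB\le4H/Q^4$. For large $Q$, we obtain $\zeta_*\ge cT^{-10}e^{cH}$.

It remains to carry this noise to the output. Let $r$ be good with $\zeta_r=\zeta_*$. Consider the free solution of curvature $0$ that starts from $(x_r,v_r)=(\beta_r,a_r)$. Since $\prod_{j=r+1}^m(1-\tau_j)\le A_r/A\le3/4$, it ends the stage with $v_m=a_r$ and $x_m\in[a_r/4,a_r]$. All its later values lie in $[a_r/4,a_r]$. By Lemma \ref{l:slow}, the coefficient of $-\xi_{r,2}$ in the slow coordinate of $\hat x$ is at least $a_r/8\ge1/8$. Superposition and (\ref{noise1}) yield
\[
\E\Delta(\hat x)\ge\frac\mu2\cdot\frac1{64}\cdot\frac{\mu\zeta_*}{4b}\ge cT^{-15}e^{cH}\ge cT^{-15}(3T)^{cQ}.
\]
The right side is at least $1$ when the absolute constant $Q$ is large enough.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}\label{app:upper}
We use the formulas (\ref{schedule}) also for $t=m+1$. They give $A_t-A_{t-1}=a_t$, $a_t^2\le2hA_t$ and $\beta_t\le2hk\le1/(600L)$. Since $k_t\ge1$, and $A_0\le A_m/2$ for $m\ge5n$, the stage is admissible.

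Put $\theta_t=k_t\tau_t\le1/5$, so that $\beta_t=\theta_ta_t$. Define $\rho_t$ by $(1-\rho_t)k_ta_t=(k_{t+1}-1)a_{t+1}$. Then
\begin{equation}\label{theta}
\theta_{t+1}=(1-\tau_{t+1})(1-\rho_t)\theta_t+\tau_{t+1}
\end{equation}
and
\[
\gamma_t:=k_t\rho_t=1+(k_t-k_{t+1})-\frac{k_{t+1}-1}{t+10n}.
\]
The sequence $k_t$ is concave and nonincreasing, with steps of size at most one and $k_{m+1}=1$. Hence $\gamma_t$ is nondecreasing and lies in $[1/2,2]$. Moreover, $0<\rho_t\le1$ and $\rho_m=1$.

Let $[y]$ denote the point mass at $y$, and define probability measures
\[
\nu_1=(1-\theta_1)[x_0]+\theta_1[x_*],\qquad
\nu_{t+1}=(1-\tau_{t+1})\bigl((1-\rho_t)\nu_t+\rho_t[x_t]\bigr)+\tau_{t+1}[x_*].
\]
The measure $\nu_t$ is determined before $I_t$ is drawn. By (\ref{theta}), it has mass at least $\theta_t$ at $x_*$. Let $G(x)=(\nabla f_i(x)-\nabla f_i(x_*))_{i=1}^n$, and give such lists the norm $|z|^2=\frac1n\sum_i\|z_i\|^2$. Let $r_t$, $\delta_t$ and $\bar G_t$ be the means of $y$, $\Delta(y)$ and $G(y)$ under $\nu_t$. Since $G(x_*)=0$,
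\begin{equation}\label{V}
V_t:=\int|G(u_t)-G(y)|^2\,d\nu_t(y)\ge|G(u_t)-\bar G_t|^2+\theta_t|\bar G_t|^2 .
\end{equation}
Finally, put $Z_t=\E[V_t+L^2\beta_t^2\|g_t\|^2]$ and $\sigma_t^2=\E\|g_t-\nabla F(u_t)\|^2$. We need one lemma on the progress of an iteration and one on the variance.

\begin{lem}\label{l:step}
For $1\le t\le m$,
\[
\frac{\E[A_{t+1}\delta_{t+1}-A_t\delta_t]}{\gamma_t}+\frac12\E\|v_t-x_*\|^2-\frac12\E\|v_{t-1}-x_*\|^2\le a_t^2\sigma_t^2-\frac{A_tZ_t}{2Lk_t}.
\]
\end{lem}
\begin{proof}
We claim that $u_t-r_t=\theta_t(v_{t-1}-x_*)$. This holds for $t=1$ because $v_0=x_0$. If it holds for $t$, then $x_t-r_t=\theta_t(v_t-x_*)$, and by (\ref{theta}),
\[
u_{t+1}-r_{t+1}=(1-\tau_{t+1})(1-\rho_t)(x_t-r_t)+\tau_{t+1}(v_t-x_*)=\theta_{t+1}(v_t-x_*).
\]
This proves the claim. Integrate (\ref{coco}), with $x=u_t$, against $\nu_t$. Since $a_t/\theta_t=A_t/k_t$, we get
\[
a_t\langle\nabla F(u_t),v_{t-1}-x_*\rangle\ge\frac{A_t}{k_t}\Bigl(\Delta(u_t)-\delta_t+\frac{V_t}{2L}\Bigr).
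\]
The estimator is unbiased, so the expectation of the left side is
\[
\tfrac12\E\|v_{t-1}-x_*\|^2-\tfrac12\E\|v_t-x_*\|^2+\tfrac{a_t^2}2\E\|g_t\|^2 .
\]
Smoothness gives $\E\Delta(x_t)\le\E\Delta(u_t)+\beta_t\sigma_t^2-\beta_t(1-L\beta_t/2)\E\|g_t\|^2$. We combine these relations using $A_t\beta_t/k_t=a_t^2$ and obtain
\begin{multline*}
\frac{A_t}{k_t}\E[\Delta(x_t)-\delta_t]+\frac12\E\|v_t-x_*\|^2-\frac12\E\|v_{t-1}-x_*\|^2\\
\le a_t^2\sigma_t^2-\frac{A_t}{2Lk_t}\E\bigl[V_t+L\beta_t(1-L\beta_t)\|g_t\|^2\bigr].
\end{multline*}
The lemma follows from $1-L\beta_t\ge L\beta_t$ and the identity $A_{t+1}\delta_{t+1}-A_t\delta_t=A_t\rho_t(\Delta(x_t)-\delta_t)$.
\end{proof}

\begin{lem}\label{l:variance}
We have
\[
\sum_{t=1}^ma_t^2\sigma_t^2\le A_1\Delta(x_0)+\sum_{t=1}^m\frac{A_tZ_t}{2Lk_t}.
\]
\end{lem}
\begin{proof}
Let $\Phi_t=(\nabla f_i(\phi_i^t)-\nabla f_i(x_*))_{i=1}^n$ and $U_t=\E|\Phi_{t-1}-\bar G_t|^2$. By (\ref{V}),
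\begin{equation}\label{sigma}
\sigma_t^2\le\E|G(u_t)-\Phi_{t-1}|^2\le2Z_t+2U_t .
\end{equation}
Each table entry is replaced with probability $1/n$, so
\[
\E|\Phi_t-\bar G_t|^2\le(1-1/n)U_t+Z_t/n .
\]
Next, $\bar G_{t+1}-\bar G_t=(1-\tau_{t+1})\rho_t(G(x_t)-\bar G_t)-\tau_{t+1}\bar G_t$. We have $\rho_t\le2/k_t$ and $\tau_{t+1}\le\tau_t\le\sqrt{\theta_t}/k_t$. Therefore
\[
k_t|\bar G_{t+1}-\bar G_t|\le2|G(u_t)-\bar G_t|+2L\beta_t\|g_t\|+\sqrt{\theta_t}\,|\bar G_t| .
\]
By (\ref{V}) and the Cauchy--Schwarz inequality, $\E|\bar G_{t+1}-\bar G_t|^2\le9Z_t/k_t^2$. Young's inequality and $k_t\le n$ now give
\[
U_{t+1}\le\Bigl(1+\frac1{2n}\Bigr)\E|\Phi_t-\bar G_t|^2+(1+2n)\frac{9Z_t}{k_t^2}\le\Bigl(1-\frac1{2n}\Bigr)U_t+\frac{28.5\,nZ_t}{k_t^2}.
\]
Since $a_{t+1}^2\le(1+0.21/n)a_t^2$, it follows that
\[
a_{t+1}^2U_{t+1}\le\Bigl(1-\frac1{4n}\Bigr)a_t^2U_t+\frac{35\,na_t^2Z_t}{k_t^2}.
\]
Unroll this recursion and sum up to iteration $m$. The last term at time $t$ receives a total coefficient of at most $\min\{4n,m-t\}\le4nk_t/k$. Hence
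\[
\sum_{t=1}^ma_t^2U_t\le4na_1^2U_1+\frac{140n^2}k\sum_{t=1}^m\frac{a_t^2Z_t}{k_t}.
\]
By (\ref{sigma}) and $kk_t\le n^2$,
\[
\sum_{t=1}^ma_t^2\sigma_t^2\le8na_1^2U_1+\frac{282n^2}k\sum_{t=1}^m\frac{a_t^2Z_t}{k_t}.
\]
Finally, $U_1=\theta_1^2|G(x_0)|^2\le2L\Delta(x_0)$ by (\ref{coco}), and $a_t^2\le2hA_t\le kA_t/(600Ln^2)$. Substituting these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Since $\gamma_t$ is nondecreasing and $\delta_t\ge0$, summation by parts gives
\[
\sum_{t=1}^m\frac{A_{t+1}\delta_{t+1}-A_t\delta_t}{\gamma_t}\ge\frac{A_{m+1}\delta_{m+1}}{\gamma_m}-\frac{A_1\delta_1}{\gamma_1}\ge\frac{A_m\Delta(x_m)}2-2A_1\Delta(x_0).
\]
Here we used $\rho_m=1$, which implies $A_{m+1}\delta_{m+1}=A_m\Delta(x_m)$. Summing Lemma \ref{l:step} over $t$ and applying Lemma \ref{l:variance}, we obtain
\[
A_m\,\E\Delta(x_m)\le6A_1\Delta(x_0)+\|x_0-x_*\|^2 .
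\]
The theorem follows from $A_1\le66hn^2$ and $A_m\ge hm^2/2$.
\end{proof}

\end{document}
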